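# The limits of sorting rules for single-round scheduling of divisible workloads

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the single-round distribution of a divisible load on a one-port star network with affine communication costs. Beaumont, Legrand and Robert gave two optimal sorting rules for this problem: by bandwidth when there are no latencies, and by the product of latency and unit computation time when all bandwidths are equal. We determine how far these rules extend. (i) For arbitrary latencies, the bandwidth order, with the best selection of workers, is within a factor $\sqrt2$ of the optimal makespan. (ii) No rule that ranks each worker by its own parameters has a smaller worst-case ratio, and the ratio of the product rule is exactly 2. (iii) Finding an optimal schedule is NP-hard when a single link differs in bandwidth from the others. It is strongly NP-hard with two nearly equal bandwidth values. Both hardness results hold even if the latencies are small and every optimal schedule uses all the workers, so that only the order has to be found.

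**Keywords:** scheduling, divisible loads, sorting rules, worst-case ratio, strong NP-hardness

## 1 Introduction

A divisible load is a computation that can be cut into independent chunks of any size [4]. We consider a master that distributes such a load to workers $P_1,\dots,P_p$, one message at a time and at most one message per worker. A chunk of size $\alpha$ takes time $g_i+\alpha G_i$ to reach $P_i$, and then time $\alpha w_i$ to be processed. To minimize the makespan, the master must select workers, order them, and size their chunks.

Beaumont, Legrand and Robert [2, Theorems 1 and 2] settled the ordering question in two cases. If all latencies $g_i$ vanish, the workers should be served by non-decreasing $G_i$. We call this the *bandwidth rule*. If all the $G_i$ are equal, they should be served by non-decreasing $g_iw_i$. We call this the *product rule*. Real platforms seldom satisfy either hypothesis. How much do the two rules lose in general? Would a key that combines $g_i$, $G_i$ and $w_i$ lose less? Can an optimal order be computed, at least on platforms close to the two solved cases?

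We answer these three questions. When each order is granted its best selection of workers, the worst-case ratio of the bandwidth rule is exactly $\sqrt2$. That of the product rule is exactly 2, which is the guarantee of an arbitrary order. Moreover, every key computed from the triple $(g_i,G_i,w_i)$ has ratio at least $\sqrt2$. The bandwidth rule is therefore optimal among these rules in the worst case, although it ignores two of the three parameters. For any fixed order, a selection within $1+\varepsilon$ of the best one can be found in polynomial time.

The answer to the third question is negative unless P = NP. Earlier hardness proofs for this model reduce from 2-Partition and exploit the selection of workers [9, 11]. We show that ordering alone is NP-hard once one worker violates the hypothesis of the product rule. With two bandwidth values it is strongly NP-hard and has no fully polynomial-time approximation scheme (FPTAS). Hence the pseudo-polynomial algorithm [11] and the FPTAS [3] known for infinite bandwidths cannot be extended to general stars, unless P = NP.

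Section 2 describes the model, and Section 3 reviews earlier work. Section 4 deals with sorting rules and Section 5 with hardness. We conclude in Section 6.

## 2 Models

We use the single-round model of [2]:

1. The master does not compute, and it sends to one worker at a time.
2. A chunk of size $\alpha$ for $P_i$ occupies the master for time $g_i+\alpha G_i$, where $g_i\ge0$ and $G_i>0$. We call $\alpha G_i$ the *transfer time*. An unused worker costs nothing.
3. After receiving its whole chunk, $P_i$ computes for time $\alpha w_i$, where $w_i>0$.

Let $T^*(W)$ be the optimal makespan for a load $W>0$. An *ordering* $\pi$ is a permutation of all the workers. A schedule *follows* $\pi$ if the workers that it uses are served in the order $\pi$. Let $T_\pi(W)$ be the least makespan of such a schedule.

Two bounds are immediate:
$$T_\pi(cW)\le c\,T_\pi(W)\quad(c\ge1),\qquad\qquad T_\pi(W)\le 2\,T^*(W).\tag{1}$$
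For the first, multiply all chunks by $c$. For the second, send the chunks of an optimal schedule in the order $\pi$. All messages are then delivered by time $T^*(W)$, and no computation lasts longer than $T^*(W)$.

We write
$$r_i=\frac{G_i}{G_i+w_i},\qquad q_i=1-r_i,\qquad \eta_i=\frac{g_iw_i}{G_i}=\frac{g_iq_i}{r_i}.$$
Suppose that the message to $P_i$ starts when time $t$ remains before a deadline, and that $P_i$ finishes exactly at the deadline. Its chunk $\alpha_i$, its transfer time $u_i$, and the time $t'$ that remains after the message satisfy
$$\alpha_i=\frac{t-g_i}{G_i+w_i},\qquad u_i=r_i(t-g_i),\qquad t'=t-g_i-u_i=q_i(t-g_i).\tag{2}$$
The last equation can be rewritten as
$$t'+\eta_i=q_i\,(t+\eta_i).\tag{3}$$

For a sequence $\sigma$ of distinct workers, apply (2) along $\sigma$, starting from $t=T$, and let $V(\sigma,T)$ be the sum of the chunks. This definition is formal: we allow negative values. Thus $V(\sigma,\cdot)$ is an affine function. The empty sequence has value 0. We need the following form of the classical principle that all participating workers finish together.

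**Lemma 1.** *For $T\ge0$, the largest load that a schedule following $\pi$ can process by time $T$ is the maximum of $V(\sigma,T)$ over the subsequences $\sigma$ of $\pi$. The maximum is attained by a subsequence all of whose chunks are positive.*

*Proof.* If a chunk in (2) is non-positive, then $t'\le0$ and all later chunks are non-positive. Deleting these chunks does not decrease $V$, and the remaining ones form a valid schedule.

For the converse we use induction on the number of workers. Let $P_i$ be first in $\pi$, and let $F(t)$ be the largest load that the other workers can process in time $t$ while following $\pi$. The function $F$ is non-decreasing. By induction it is a maximum of affine functions, hence convex.

A schedule that sends $\alpha$ to $P_i$ has $0\le\alpha\le(T-g_i)/(G_i+w_i)$ and processes at most $\alpha+F(T-g_i-\alpha G_i)$. This expression is convex in $\alpha$. At the left endpoint it is at most $F(T)$, the value obtained without $P_i$. At the right endpoint it is the value of a subsequence that starts with $P_i$. □

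## 3 Related results

### 3.1 Ordering rules

The two rules of [2] are proved by exchanging adjacent workers. Beaumont, Casanova, Legrand, Robert and Yang [1] show that, on a fixed platform with affine costs, optimal schedules use all workers in bandwidth order once the load is large enough. The threshold depends on the platform, and the result gives no guarantee below it. We know of no earlier bound for the bandwidth rule that holds for all loads and improves on the factor 2 in (1).

### 3.2 Complexity

Legrand, Yang and Casanova [9] proved NP-completeness by a reduction from 2-Partition. Yang, Casanova, Drozdowski, Lawenda and Legrand [11] showed that the case of infinite bandwidths is NP-hard and can be solved in pseudo-polynomial time. Berlińska [3] gave an FPTAS for that case. With infinite bandwidths the product rule supplies the order, so all the difficulty lies in the selection. Drozdowski and Shakhlevich [5] study the complexity of richer models, with availability constraints and usage costs.

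By (3), a schedule composes affine maps. Kawase, Makino and Seimi [7] show that such a composition can be optimized by sorting when the maps are non-decreasing. Our objective also accumulates the chunks, and can be written as a product of triangular $3\times3$ matrices. Kubo, Makino and Sakamoto [8] prove that ordering general matrices of this shape is strongly NP-hard. Workers give only a three-parameter family of matrices, so that theorem does not cover our problem. To our knowledge, neither strong NP-hardness nor the hardness of ordering alone was known in the model of Section 2.

## 4 Tight bounds for sorting rules

A *sorting rule* maps each triple $(g,G,w)$ to a key in a totally ordered set. It orders the workers by non-decreasing key, and breaks ties by index. Its *ratio* is the supremum of $T_\pi(W)/T^*(W)$ over all platforms and loads, where $\pi$ is the ordering that it produces.

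### 4.1 A lower bound for every rule

For an integer $n\ge2$, consider two types of workers:
$$\text{type I: }(g,G,w)=(1,\,n^{-3},\,1),\qquad\text{type II: }(g,G,w)=(0,\,n^{-2},\,1).$$
We show that whichever type is served first, some instance makes this choice costly.

**(A) Type I first.** Take $n$ workers of each type and $W=(3n^2-n)/2$.

A good schedule first sends $n$ units to each worker of type II, which takes time 1 in total. It then sends $n-k$ units to the $k$-th worker of type I, for $1\le k<n$. These transfer times add up to at most 1, so the $k$-th worker finishes by time $2+k+(n-k)$. Hence $T^*\le n+2$.

Now consider a schedule of makespan $T$ that serves type I first and uses $k$ workers of that type. Put $X=T-k\ge0$. Counting only latencies and computation, we get
$$W\le\sum_{i=1}^k(T-i)+nX\le\frac{T^2-X^2}{2}+nX\le\frac{T^2+n^2}{2}.$$
Therefore $T/T^*\ge\sqrt{2n^2-n}\,/(n+2)$, which tends to $\sqrt2$.

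**(B) Type II first.** Take $n^2$ workers of type I, $n^3$ workers of type II, and $W=2n^5$.

A good schedule first sends $n^3$ units to each worker of type I, which takes time $2n^2$. It then sends $n^2$ units to each worker of type II, which takes time $n^3$. Hence $T^*\le n^3+3n^2$.

Suppose that a schedule of makespan $T$ serves type II first, with total transfer time $u$ to that type. Then $W\le n^2u+n^2(T-u)=n^2T$. Therefore $T/T^*\ge2n/(n+3)$, which tends to 2.

**Theorem 1.** *Every sorting rule has ratio at least $\sqrt2$, even on platforms where all the $w_i$ equal 1. The product rule has ratio exactly 2.*

*Proof.* Give the smallest indices to the workers of type I. For each $n$, the rule then falls under (A) or (B), according to the keys of the two triples. Letting $n\to\infty$ proves the first claim. The product rule always falls under (B), and (1) gives the matching upper bound. □

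### 4.2 The bandwidth rule attains the bound

**Theorem 2.** *For arbitrary latencies, let $\pi$ be any ordering by non-decreasing $G_i$. Then $T_\pi(W)\le\sqrt2\,T^*(W)$ for every load $W$. Consequently the bandwidth rule has ratio exactly $\sqrt2$.*

The constant can be understood from the case of small latencies and negligible transfer times. Let $T^*=1$, and consider a worker that the optimal schedule serves during a period of length $dt$, when time $t$ remains. Suppose that the order $\pi$ reaches this worker when time $Y\ge1$ remains. Selecting it with probability $t/Y$ preserves its expected chunk, and lowers $Y^2$ by about $2t\,dt$ on average. The total decrease is at most 1, so it is enough to start from $Y=\sqrt2$.

In the general case we do not try to preserve individual chunks. Instead, each *prefix* of $\pi$ will receive at least as much expected transfer time as in the optimal schedule. This suffices because the earlier links are the faster ones.

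**Notation.** Scale time so that $T^*(W)=1$. By Lemma 1, some sequence $\sigma^*$ with positive chunks has $V(\sigma^*,1)\ge W$. Discard the workers outside $\sigma^*$, and number the others $1,\dots,n$ in the order $\pi$.

In $\sigma^*$, let $s_j$ and $t_j$ be the times that remain before and after the message to $P_j$. Its transfer time is $u_j=s_j-t_j-g_j$. The intervals $I_j=(t_j,s_j]$ are disjoint subsets of $(0,1]$. Their union $I$ has length less than 1, because every $t_j$ is positive. By (3),
$$\ell_j:=\ln\frac1{q_j}=\int_{I_j}\frac{dt}{t+\eta_j}.$$
For $t\in I_j$ put $\beta(t)=t/(t+\eta_j)\in(0,1]$. Then
$$v_j:=\int_{I_j}\beta(t)\,dt=s_j-t_j-\eta_j\ell_j=u_j+c_j,\qquad\text{where } c_j:=g_j-\eta_j\ell_j.\tag{4}$$

The following lemma provides the numbers from which the selection probabilities will be built.

**Lemma 2.** *There exist $N\in[1,\sqrt2]$ and numbers $a_1,\dots,a_n$ such that:*

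*(a) $0\le a_j\le N\ell_j$ for all $j$;*

*(b) $2\sum_j\eta_ja_j\le2-N^2$;*

*(c) for every $S\subseteq\{1,\dots,n\}$,*
$$\sum_{j\in S}v_j\le N\Bigl(1-\exp\Bigl(-\frac1N\sum_{j\in S}a_j\Bigr)\Bigr).$$

*Proof.* Write $x^+=\max(x,0)$. Choose $N\in[1,\sqrt2]$ such that
$$N^2=1+2\int_I\bigl(t-N(1-\beta(t))\bigr)^+dt.$$
Such an $N$ exists by continuity, since the right side always lies in $[1,2]$. Define
$$\rho(t)=\max\{t/N,\ 1-\beta(t)\}\in(0,1],\qquad \delta(t)=\rho(t)-1+\beta(t)\ge0,\qquad a_j=\int_{I_j}\frac{\beta}{\rho}\,dt.$$
Since $N\delta=(t-N(1-\beta))^+$, the choice of $N$ gives
$$\int_I\delta\,dt=\frac{N^2-1}{2N}\le N-1.\tag{5}$$

Part (a) follows from $1/\rho\le N/t$.

For (b), note that $\eta_j\beta=t(1-\beta)$ on $I_j$. Hence
$$\eta_j\beta/\rho=\min\{N(1-\beta),\,t\}=t-N\delta.$$
Integrating and using (5), we obtain $2\sum_j\eta_ja_j\le1-(N^2-1)$.

For (c), let $v$ and $a$ denote the sums of the $v_j$ and of the $a_j$ over $S$. We have $v<1\le N$, so we may put $\kappa=N/(N-v)\ge1$. Since $\beta=(1-\rho)+\delta$,
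$$\beta\Bigl(\kappa-\frac1\rho\Bigr)=\Bigl(\kappa+1-\kappa\rho-\frac1\rho\Bigr)+\delta\Bigl(\kappa-\frac1\rho\Bigr)\le(\sqrt\kappa-1)^2+\delta\,(\kappa-N)^+.$$
Here we used $\kappa\rho+1/\rho\ge2\sqrt\kappa$, and the fact that $1/\rho=N/t\ge N$ wherever $\delta>0$. Integration over the intervals of $S$, together with (5), yields
$$\kappa v-a\le(\sqrt\kappa-1)^2+(N-1)(\kappa-N)^+.\tag{6}$$

We claim that the right side of (6) is at most $N(\kappa-1-\ln\kappa)$.

- If $\kappa\le N$, this follows from $N\ge1$ and $(\sqrt\kappa-1)^2\le\kappa-1-\ln\kappa$. The latter is the inequality $\ln\sqrt\kappa\le\sqrt\kappa-1$.
- If $\kappa>N$, the claimed bound minus the right side of (6) equals
$$N^2-2N-1+2\sqrt\kappa-2N\ln\sqrt\kappa.$$
As a function of $\sqrt\kappa>0$, this is smallest at $\sqrt\kappa=N$. Its value there is $N^2-1-2N\ln N$, which is non-negative because $2\ln N\le N-1/N$ for $N\ge1$.

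Since $\kappa v=N(\kappa-1)$, the claim gives $a\ge N\ln\kappa$. Thus $e^{-a/N}\le1-v/N$, which is (c). □

*Proof of Theorem 2.* We construct a random subsequence of $\pi$ and evaluate it with deadline $\sqrt2$.

*Step 1: the selection.* Define positive numbers $Y_j$ by $Y_0=\sqrt2$ and $Y_j^2=Y_{j-1}^2-2\eta_ja_j$. By Lemma 2(b), they are well defined and $Y_j\ge N$. Put
$$\lambda_j=\frac{2a_j}{Y_{j-1}+Y_j},\qquad x_j=\frac{1-e^{-\lambda_j}}{r_j}.$$
Then $Y_{j-1}-Y_j=\eta_j\lambda_j$. By Lemma 2(a), $0\le\lambda_j\le a_j/N\le\ell_j$. As $r_j=1-e^{-\ell_j}$, it follows that $x_j\in[0,1]$.

Keep each worker $P_j$ independently with probability $x_j$, and apply (2) formally to the resulting subsequence $\sigma$, starting from $t=\sqrt2$. Let $M_j$ be the expected remaining time after workers $1,\dots,j$ have been considered, with $M_0=\sqrt2$. Let $\bar u_j$ be the expected transfer time of $P_j$, counted as zero when $P_j$ is not kept. By (2), (3) and independence,
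$$M_j+\eta_j=(1-x_jr_j)(M_{j-1}+\eta_j)=e^{-\lambda_j}(M_{j-1}+\eta_j),\qquad \bar u_j=M_{j-1}-M_j-x_jg_j.$$
We now bound $U_j:=Y_j-M_j$ from both sides. Note that $U_0=0$.

*Step 2: an upper bound on $U_j$.* Since $g_j=\eta_jr_je^{\ell_j}$, we have
$$U_j-U_{j-1}=\bar u_j+x_jg_j-\eta_j\lambda_j=\bar u_j+\eta_j\bigl(e^{\ell_j}(1-e^{-\lambda_j})-\lambda_j\bigr).$$
The function $\lambda\mapsto e^{\ell_j}(1-e^{-\lambda})-\lambda$ is non-decreasing on $[0,\ell_j]$. Its value at $\ell_j$, multiplied by $\eta_j$, is $g_j-\eta_j\ell_j=c_j$. Hence, for every $k$,
$$U_k\le\sum_{j\le k}(\bar u_j+c_j).\tag{7}$$

*Step 3: a lower bound on $U_j$.* For $0\le z\le\lambda_j$, put
$$Y(z)=Y_{j-1}-\eta_jz,\qquad M(z)=e^{-z}(M_{j-1}+\eta_j)-\eta_j,\qquad U(z)=Y(z)-M(z).$$
Then $U(0)=U_{j-1}$, $U(\lambda_j)=U_j$, and $U'=Y-U$. Also $Y(z)\ge N$ and $\int_0^{\lambda_j}Y\,dz=a_j$.

Since $(e^zU)'=e^zY>0$, induction on $j$ shows that $U\ge0$ throughout. Consequently
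$$U'=Y-U\ge\frac YN\,(N-U).$$
This says that $(N-U(z))\exp\bigl(\frac1N\int_0^zY\bigr)$ is non-increasing, so that $N-U_j\le(N-U_{j-1})e^{-a_j/N}$. Iterating, and then using Lemma 2(c) and (4), we get
$$U_k\ge N\Bigl(1-\exp\Bigl(-\frac1N\sum_{j\le k}a_j\Bigr)\Bigr)\ge\sum_{j\le k}(u_j+c_j).\tag{8}$$

*Step 4: from transfer times to loads.* By (7) and (8), $D_k:=\sum_{j\le k}(\bar u_j-u_j)\ge0$ for every $k$. Use the convention $1/G_{n+1}=0$. Since $G_1\le\dots\le G_n$, summation by parts gives
$$\mathbb E\,V(\sigma,\sqrt2)-V(\sigma^*,1)=\sum_{j=1}^n\frac{\bar u_j-u_j}{G_j}=\sum_{k=1}^n\Bigl(\frac1{G_k}-\frac1{G_{k+1}}\Bigr)D_k\ge0.$$
So some subsequence of $\pi$ has $V(\sigma,\sqrt2)\ge W$. By Lemma 1, $T_\pi(W)\le\sqrt2$. Tightness follows from Theorem 1. □

When all the $G_i$ are equal, Theorem 2 applies to every ordering. The analysis of instance (A) remains valid if both types have $G=n^{-2}$. Thus, on a bus, the worst-case factor lost by ignoring the product rule is exactly $\sqrt2$.

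### 4.3 Selecting the workers

The proof of Theorem 2 starts from an optimal schedule, but an algorithm does not need one. It can use the standard trimming of a dynamic program [10], combined with a search on the deadline as in [3].

**Proposition 1.** *For rational data, a given ordering $\pi$ and $\varepsilon>0$, a schedule of makespan at most $(1+\varepsilon)T_\pi(W)$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Fix $0<\xi<1$ and a deadline $T$. Scan the workers in the order $\pi$, maintaining pairs (remaining time, load), with loads capped at $W$. Initially the only pair is $(T,0)$. Each pair is extended in two ways: by skipping the current worker, and by applying (2) if the chunk is positive. Then group the pairs by load into intervals of length $\xi W/p$, and keep in each group one pair with the largest remaining time.

Both the chunk and the new remaining time in (2) increase with $t$. By induction, if $(t,L)$ is reachable without trimming after $j$ workers, then some retained pair $(t',L')$ has $t'\ge t$ and $L'\ge L-j\xi W/p$. So whenever $T\ge T_\pi(W)$, the scan finds a load of at least $(1-\xi)W$. Any schedule with such a load can be scaled, as in (1), to process $W$ by time $T/(1-\xi)$.

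Let $T_0=\min_i\bigl(g_i+(G_i+w_i)W\bigr)$. In every schedule some worker receives at least $W/p$, so $T_0/p\le T_\pi(W)\le T_0$. Bisection on this interval yields a makespan of at most $\frac{1+\xi}{1-\xi}T_\pi(W)$. Take $\xi=\varepsilon/(2+\varepsilon)$. □

In particular, the bandwidth rule gives a $(\sqrt2+\varepsilon)$-approximation algorithm on every star.

## 5 Hardness of the ordering problem

We now build platforms that almost satisfy the hypotheses of both theorems of [2]. The *regular* workers share the same $G_i$ and the same $g_iw_i$, so exchanging two adjacent ones changes nothing. The other workers, called *markers*, have a slightly slower link and a slightly smaller $\eta_i$. The slower link favors a late position and the smaller $\eta_i$ favors an early one, and we can choose where the two effects balance. The markers play the role of the enforcers in classical scheduling reductions [6].

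### 5.1 The construction

The construction takes the following rational data:

- a factor $q_i\in(0,1)$ for each regular worker;
- a common factor $q=1-r\in(0,1)$ for the $m\ge1$ markers;
- a target $d_k\in(0,1]$ for each marker $k$.

Let $Q$ be the product of the factors of all $p$ workers, and let $r_{\min}$ be the least of the $p$ numbers $r_i=1-q_i$. Put
$$\varepsilon=\frac{Q\,r_{\min}}{10p^2},\qquad\eta=\varepsilon Q,\qquad\theta=\frac{\varepsilon Q^2}{4},\qquad K=\theta r(1+\eta).$$
A regular worker has $G_i=1$ and $\eta_i=\eta$. Marker $k$ has
$$G_k=\frac1{1-\theta},\qquad\eta_k=\eta-\frac{\theta q(1+\eta)d_k^2}{Q}\in[\eta/2,\ \eta].$$
For every worker we set $w_i=G_iq_i/r_i$ and $g_i=\eta_ir_i/q_i$, in agreement with the notation of Section 2. Since $\prod_i(1+r_i/q_i)=1/Q$, the latencies satisfy
$$\sum_ig_i\le\eta\,(1/Q-1)=\varepsilon(1-Q).\tag{9}$$

For an ordering $\pi$, let $\Pi_k$ be the product of the factors of all workers that precede marker $k$.

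**Lemma 3.** *There is a rational number $C$, computable in polynomial time, such that every ordering $\pi$ satisfies*
$$V(\pi,1)=C-K\Bigl(\sum_{k=1}^m\frac{(\Pi_k-d_k)^2}{\Pi_k}+E_\pi\Bigr),\qquad\text{with}\quad 0\le E_\pi\le\frac{\theta r\,m(m-1)}{2Q}.$$

*Proof.* We follow the quantity $y=t+\eta$, which starts at $1+\eta$. By (3), a regular worker replaces $y$ by $q_iy$. Marker $k$ replaces it by
$$qy+r(\eta-\eta_k)=q\,(y+Kd_k^2/Q).$$
Write $l\prec k$ if marker $l$ precedes marker $k$. The value of $y$ just before marker $k$, and its final value, are
$$y_k=(1+\eta)\Pi_k+\frac KQ\sum_{l\prec k}d_l^2\,\frac{\Pi_k}{\Pi_l},\qquad y_{\rm end}=(1+\eta)Q+K\sum_k\frac{d_k^2}{\Pi_k}.$$
The transfer times of all workers add up to $1+\eta-y_{\rm end}-\sum_ig_i$. The chunk of a regular worker equals its transfer time. The chunk of marker $k$ is $1-\theta$ times its transfer time $r(y_k-\eta-g_k)$. Hence
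$$V(\pi,1)=C_0-K\sum_k\Bigl(\frac{d_k^2}{\Pi_k}+\Pi_k\Bigr)-KE_\pi,$$
where
$$C_0=(1+\eta)(1-Q)-\sum_ig_i+\theta r\sum_k(\eta+g_k),\qquad E_\pi=\frac{\theta r}{Q}\sum_{l\prec k}d_l^2\,\frac{\Pi_k}{\Pi_l}.$$
The last sum has $m(m-1)/2$ terms, each in $[0,1]$. Take $C=C_0-2K\sum_kd_k$. □

We next show that selection plays no role on these platforms. Let $V_{\max}$ be the maximum of $V(\pi,1)$ over all orderings.

**Lemma 4.** *We have $C\ge V_{\max}\ge(1-2\varepsilon)(1-Q)$. Moreover, if $W\ge(1-Q)/2$, then:*

*(a) $T^*(W)\ge1/2$, and every schedule for the load $W$ that omits a worker has makespan at least $(1+\varepsilon)T^*(W)$;*

*(b) $T^*(W)\le1$ if $W\le V_{\max}$, and $T^*(W)\ge1+W-V_{\max}$ otherwise.*

*Proof.* Consider any ordering, with deadline 1. By (2) and (9), the remaining time is always at least $Q-\sum_ig_i>0$, so all chunks are positive. The final remaining time is at most $Q$. Thus
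$$V(\pi,1)\ge(1-\theta)\Bigl(1-Q-\sum_ig_i\Bigr)\ge(1-2\varepsilon)(1-Q).$$
The bound $C\ge V_{\max}$ comes from Lemma 3.

Now consider any sequence $\sigma$ with deadline $T$. If the transfer times before $P_i$ add up to $U$, then $u_i\le r_i(T-U)$. By induction,
$$\sum_{i\in\sigma}u_i\le T\Bigl(1-\prod_{i\in\sigma}q_i\Bigr),\tag{10}$$
with equality if the latencies are replaced by zero. All the $G_i$ are at least 1. By Lemma 1, a schedule of makespan $T$ therefore processes at most $T(1-Q)$. If it omits a worker, it processes at most
$$T\Bigl(1-\frac{Q}{1-r_{\min}}\Bigr)\le T(1-Q-Qr_{\min})\le T(1-Q)(1-10\varepsilon).\tag{11}$$

Put $\tau=W/(1-Q)\ge1/2$, so that $T^*(W)\ge\tau$. Without latencies, the $p$ workers can process $W$ by time $\tau/(1-\theta)$, by the equality case of (10). Restoring the latencies adds at most $\varepsilon\le2\varepsilon\tau$. Hence $T^*(W)\le(1+3\varepsilon)\tau$. By (11), omitting a worker forces a makespan of at least $(1+10\varepsilon)\tau$. This proves (a).

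By (11) and the first paragraph, $V_{\max}$ is the largest load that can be processed by time 1. The slope of each function $V(\sigma,\cdot)$ is the load of $\sigma$ with deadline 1 and no latencies, which is at most 1 by (10). By Lemma 1, at most $V_{\max}+T-1$ can thus be processed by any time $T\ge1$. This proves (b). □

Call an instance *nearly regular* if it has the following three properties:

- the $G_i$ take at most two values, whose ratio is at most $1+1/p$;
- the latencies add up to at most $T^*(W)/p$;
- every optimal schedule uses all the workers.

By (9) and Lemma 4(a), the construction gives a nearly regular instance whenever $W\ge(1-Q)/2$.

### 5.2 One exceptional link

**Theorem 3.** *Deciding whether $T^*(W)\le1$ is NP-hard, even for nearly regular instances in which all workers but one have the same $G_i$ and the same $g_iw_i$.*

*Proof.* We reduce from Subset Product, which is NP-complete [6, problem SP14]. Given integers $b_1,\dots,b_n\ge2$ and $B\ge1$, it asks whether some subfamily of the $b_i$ has product $B$.

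Take $n$ regular workers with $q_i=1/b_i$, and one marker with $q=1/2$ and $d_1=1/B$. Let $W=C$. All these numbers have polynomial encoding length, and $W\ge(1-Q)/2$ by Lemma 4.

Since $m=1$, we have $E_\pi=0$. By Lemmas 3 and 4(b), $T^*(W)\le1$ if and only if some ordering has $\Pi_1=1/B$. This happens exactly when the $b_i$ of the workers placed before the marker have product $B$. □

### 5.3 Two bandwidth values

**Theorem 4.** *Minimizing the single-round makespan is strongly NP-hard, even for nearly regular instances with integer data. Unless P = NP, there is no FPTAS for these instances.*

*Proof.* We reduce from 3-Partition, which is strongly NP-complete [6, problem SP15]. The input consists of $3m$ integers $b_i$ with sum $mB$ and $B/4<b_i<B/2$. The question is whether they can be split into $m$ groups of sum $B$. We may assume that $m\ge2$ and that $B$ is polynomially bounded in $m$.

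*The instance.* Put $Z=m(B+1)$ and $\delta=Z^{-3}$. Take $3m$ regular workers with $q_i=1-b_i\delta$, and $m$ markers with $q=1-\delta$. The targets are
$$d_k=1-\delta z_k^*,\qquad\text{where } z_k^*=k(B+1)-1.$$
Since $B\ge3$, we have $8\le p=4m\le Z$. Also $Q\ge1-Z\delta\ge1/2$ and $r_{\min}=r=\delta$. As $\theta\le\delta/(10p^2)$, Lemma 3 gives $E_\pi\le\delta^2/16$.

Let $W=C-K\delta^2/8$. We have $K\le2\theta r\le\varepsilon(1-Q)$. Hence $W\ge(1-3\varepsilon)(1-Q)$, and Lemma 4 applies.

Give size $b_i$ to the $i$-th regular worker and size 1 to each marker. For an ordering, let $z_k$ be the total size of the workers before marker $k$. Numbers $x_i\in[0,1]$ with sum $s$ satisfy $1-s\le\prod_i(1-x_i)\le1-s+s^2/2$. Therefore
$$\bigl|\Pi_k-d_k-\delta(z_k^*-z_k)\bigr|\le\frac{(Z\delta)^2}{2}=\frac{\delta}{2Z}.\tag{12}$$
The equalities $z_k=z_k^*$ hold for all $k$ exactly when the ordering consists of $m$ groups of regular workers, each of total size $B$, with the $k$-th group followed by marker $k$.

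*If a partition exists,* take the corresponding ordering. By (12) and $\Pi_k\ge1/2$,
$$\sum_k\frac{(\Pi_k-d_k)^2}{\Pi_k}\le\frac{m\delta^2}{2Z^2}\le\frac{\delta^2}{16}.$$
Thus $V(\pi,1)\ge W$, and $T^*(W)\le1$.

*If no partition exists,* every ordering has a marker with $|z_k-z_k^*|\ge1$. By (12) and $\Pi_k\le1$, its term in Lemma 3 is at least $(15\delta/16)^2>7\delta^2/8$. Lemma 4(b) then gives
$$T^*(W)\ge1+\tfrac34K\delta^2\ge1+\frac{1}{500\,Z^{14}},$$
where we used $K\ge\theta\delta$ and $\theta\ge\delta/(320p^2)$.

*Integer data.* All the numbers $g_i$, $G_i$, $w_i$, $W$ and $\varepsilon$ lie between $Z^{-c}$ and $Z^c$ for an absolute constant $c$. Let $D=Z^{c'}$ for a sufficiently large integer constant $c'$. Round each of $g_i$, $G_i$, $w_i$ and $W$ up to a multiple of $1/D$. Each of them grows by a factor of at most $1+Z^{c-c'}$. Hence the optimal makespan on any fixed set of workers grows by a factor between 1 and $(1+Z^{c-c'})^2$.

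For $c'$ large enough, the two cases remain separated by a gap of at least $Z^{-14}/1000$, which contains a multiple of $1/D$ to serve as the threshold. The instance also remains nearly regular, thanks to the margins in the definition of $\theta$, in (9) and in Lemma 4(a). Finally, measure load in units of $1/D$ and time in units of $1/D^2$. All data become integers bounded by a polynomial in $Z$, which proves strong NP-hardness. The relative gap is inverse-polynomial, so an FPTAS would distinguish the two cases in polynomial time. □

## 6 Conclusion

We have determined how far the two single-round ordering theorems of [2] extend to general stars with latencies.

- With the best selection of workers, the bandwidth rule loses a factor of exactly $\sqrt2$ in the worst case. No key computed from a worker's own parameters does better.
- The product rule loses a factor of exactly 2, so on general stars it guarantees no more than an arbitrary order.
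- Unless P = NP, no efficient algorithm finds optimal schedules once a single link departs from the hypothesis of the product rule.
- In terms of approximation, ordering is harder than selection. For a fixed order there is an FPTAS. When the order is free there is none unless P = NP, even with two bandwidth values and all workers participating.

Two questions remain open. Theorem 1 does not cover keys that also depend on the load or on an estimate of the makespan, and we do not know the best ratio of such rules. Our reductions use unequal latencies and unequal processor speeds, so they do not settle the complexity of ordering when one of these two parameters is uniform.

## References

[1] O. Beaumont, H. Casanova, A. Legrand, Y. Robert, and Y. Yang. Scheduling divisible loads on star and tree networks: results and open problems. *IEEE Transactions on Parallel and Distributed Systems*, 16(3):207–218, 2005.

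[2] O. Beaumont, A. Legrand, and Y. Robert. Optimal algorithms for scheduling divisible workloads on heterogeneous systems. Research Report 2002-36, LIP, ENS Lyon, October 2002.

[3] J. Berlińska. Fully polynomial time approximation schemes for scheduling divisible loads. In *Parallel Processing and Applied Mathematics*. Springer, 2010.

[4] V. Bharadwaj, D. Ghose, V. Mani, and T. G. Robertazzi. *Scheduling Divisible Loads in Parallel and Distributed Systems*. IEEE Computer Society Press, 1996.

[5] M. Drozdowski and N. V. Shakhlevich. Scheduling divisible loads with time and cost constraints. *Journal of Scheduling*, 24(5):507–521, 2021.

[6] M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.

[7] Y. Kawase, K. Makino, and K. Seimi. Optimal composition ordering problems for piecewise linear functions. *Algorithmica*, 80, 2018.

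[8] S. Kubo, K. Makino, and S. Sakamoto. Composition orderings for linear functions and matrix multiplication orderings. arXiv:2402.10451, 2024.

[9] A. Legrand, Y. Yang, and H. Casanova. NP-completeness of the divisible load scheduling problem on heterogeneous star platforms with affine costs. Technical Report CS2005-0818, University of California, San Diego, 2005.

[10] S. Sahni. Algorithms for scheduling independent tasks. *Journal of the ACM*, 23(1):116–127, 1976.

[11] Y. Yang, H. Casanova, M. Drozdowski, M. Lawenda, and A. Legrand. On the complexity of multi-round divisible load scheduling. Research Report 6096, INRIA, 2007.
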